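# The Cost of $k$-Limited Access When the Binary Linear Index Code Can Be Redesigned

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $k$-limited-access scheme lets each client of an index coding instance decode from at most $k$ transmissions. Karmoose, Song, Cardone and Fragouli build such schemes from a given binary linear code of length $T$, using at most $\min\{n,k2^{\lceil T/k\rceil}\}$ transmissions for $n$ clients. Their lower bounds keep the clients' decoding equations fixed, and so do not apply to a server that designs a new code. We bound what such a server can gain on a random instance built around a code of length $T$. With high probability, for all $k\le T/2$, the best scalar binary linear scheme has length $\Theta(k2^{T/k})$ if $n\ge T^22^{T/k}$, and length $\Theta(n/\log n)$ if $n\le 2^{(1-\epsilon)T/k}$ for a fixed $\epsilon>0$. Thus, for every constant $k$, limited access can raise the optimal scalar binary linear length from $O(\log n)$ to $\Omega(n/\log n)$. On an explicit instance with fewer than $4^T$ clients, the bound $\Omega(k2^{T/k})$ also holds for nonlinear zero-error schemes in which each client reads a fixed set of at most $k$ whole transmissions.

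## I. Introduction

Suppose that a server broadcasts coded packets to $n$ clients, each of which wants one message and already holds some others. A client that sees the whole coding matrix can draw conclusions about its peers. Karmoose, Song, Cardone and Fragouli [1] proposed to show each client only $k$ rows, and asked how many transmissions this requires. They start from a code of length $T$ and enlarge it until each client's decoding equation is a sum of at most $k$ rows. The best general bound in their work is $\min\{n,k2^{\lceil T/k\rceil}\}$, which is order-optimal when there are $\Theta(2^T)$ distinct equations [2].

This optimality is a property of the chosen equations, and it need not be a property of the instance. For example, take one client for each nonempty $\mathcal X\subseteq[T]$ and place it in group $\min\mathcal X$. Let $\mathbf y_a$ be the sum of the messages requested in group $a$. Give client $\mathcal X$ all messages of the groups in $\mathcal X$ except its own, so that it can decode from $\sum_{a\in\mathcal X}\mathbf y_a$. These $2^T-1$ equations are distinct, and keeping them costs $\Omega(k2^{T/k})$ transmissions. Yet client $\mathcal X$ can also decode from $\mathbf y_{\min\mathcal X}$ alone, so $T$ transmissions suffice even for $k=1$.

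We therefore ask whether a server that discards the given code and designs a new one can always do much better. For scalar binary linear codes, which is the model of [1], we show that it cannot. Our contributions, for $k\le T/2$, are the following.

1. *Many clients:* on a random instance with a code of length $T$ and $n\ge T^22^{T/k}$ clients, every such scheme needs $\Omega(k2^{T/k})$ transmissions with high probability. The construction of [2] is then order-optimal among all scalar binary linear schemes.
2. *Few clients:* in the same model with $n\le2^{(1-\epsilon)T/k}$ and $\epsilon$ fixed, the optimum is $\Theta(n/\log n)$. This order is already achieved with $k=1$, so the short code is of no help.
3. *Nonlinear schemes:* on an explicit instance with fewer than $4^T$ clients, $\Omega(k2^{T/k})$ transmissions are needed for arbitrary zero-error encoders and decoders, provided each client reads a fixed set of at most $k$ whole transmissions.

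Section II describes the model and Section III states the results. Section IV proves the lower bounds for linear schemes. Section V discusses earlier work and Section VI lists what remains open. The other proofs are in the Appendix.

## II. Setup and Problem Formulation

**Notation.** We write $[n]=\{1,\dots,n\}$, and $\langle\cdot,\cdot\rangle$ for the standard inner product over $\mathbb F_2$. Ranks are over $\mathbb F_2$ and logarithms are binary. The principal submatrix of $\mathbf G$ on an index set $\mathcal J$ is $\mathbf G[\mathcal J]$. We put
$$\Lambda(s,k)=\log\sum_{j=0}^{k}\binom sj .$$
We always have $\Lambda(s,k)\le s$, and $\Lambda(s,k)\le k\log(es/k)$ when $k\le s$.

**Index Coding.** There are $n$ messages $\mathbf b_1,\dots,\mathbf b_n\in\mathbb F_2^F$. Client $c_i$ requests $\mathbf b_i$ and holds the messages indexed by $\mathcal S_i\subseteq[n]\setminus\{i\}$. A matrix $\mathbf G\in\mathbb F_2^{n\times n}$ *fits* the instance if it has unit diagonal and $G_{ij}=0$ for all $j\notin\mathcal S_i\cup\{i\}$. A scalar binary linear code of length $T$ exists exactly when some fitting matrix has rank at most $T$ [3].

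Two clients are *compatible* if each holds the other's request. A group of pairwise compatible clients can be served by one transmission, the sum of their requests.

**Problem Formulation.** A *linear $k$-limited-access scheme of length $s$* consists of a coding matrix $\mathbf A_k\in\mathbb F_2^{s\times n}$ and a decoding matrix $\mathbf D\in\mathbb F_2^{n\times s}$. The rows $\mathbf d_1,\dots,\mathbf d_n$ of $\mathbf D$ must have weight at most $k$, and $\mathbf G=\mathbf D\mathbf A_k$ must fit the instance. Throughout, "linear" refers to this scalar binary model.

In [1], [2] the matrix $\mathbf G$ is prescribed. Here it may be any fitting matrix, of any rank. We denote the minimum length by $\hat T_k$ and ask:

*How large can $\hat T_k$ be for an instance with $n$ clients that has a linear code of length $T$?*

Sending the messages uncoded shows that $\hat T_k\le\hat T_1\le n$.

**Planted Instances.** Let
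$$\mathcal Z_T=\{(\mathbf u,\mathbf v)\in\mathbb F_2^T\times\mathbb F_2^T:\langle\mathbf u,\mathbf v\rangle=1\},\qquad|\mathcal Z_T|=(2^T-1)2^{T-1}\ge2^{2T-2}.$$
Assign a label $(\mathbf u_i,\mathbf v_i)\in\mathcal Z_T$ to each client. For $j\ne i$, let $j\in\mathcal S_i$ exactly when $\langle\mathbf u_i,\mathbf v_j\rangle=1$. The matrix $\mathbf M$ with entries $M_{ij}=\langle\mathbf u_i,\mathbf v_j\rangle$ fits the instance and has rank at most $T$. Every fitting matrix has its ones among the ones of $\mathbf M$.

In the *planted instance*, the $n$ labels are independent and uniform in $\mathcal Z_T$. In the *complete instance*, each element of $\mathcal Z_T$ labels exactly one client. "With high probability" means with probability tending to $1$ as $n\to\infty$, uniformly in $T$.

## III. Main Results

**Theorem III.1.** *Fix $0<\epsilon\le1/4$. There are absolute constants $c,C>0$ and a constant $c_\epsilon>0$ such that, with high probability, the planted instance satisfies the following for all $1\le k\le T/2$:*
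$$\hat T_k\le C\min\Big\{\frac n{\log n},\ k2^{T/k}\Big\},\tag{1}$$
$$\hat T_k\ge c\,\min\Big\{\frac{nk}{T^2},\ k2^{T/k}\Big\},\tag{2}$$
$$\hat T_k\ge c_\epsilon\min\Big\{\frac n{\log n},\ k2^{(1-\epsilon)T/k}\Big\}.\tag{3}$$
*In particular:*

- *if $n\ge T^22^{T/k}$, then $\hat T_k=\Theta(k2^{T/k})$;*
- *if $n\le2^{(1-\epsilon)T/k}$, then $\hat T_k=\Theta_\epsilon(n/\log n)$.*

With exponentially many clients, linearity can be dropped.

**Theorem III.2.** *Consider the complete instance, with $1\le k\le T$ and any message size $F$. Suppose that the server sends $s$ packets of $F$ bits, each an arbitrary function of the messages. Suppose that each client always recovers its request from its side information and a fixed set of at most $k$ packets. Then*
$$s\ge\frac{k}{32e}\,2^{T/k}.$$

The next bound follows from standard facts. It limits how much harder than the planted instance any instance can be.

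**Lemma III.3.** *Every instance with $n\ge2$ clients and a linear code of length $T$ satisfies*
$$\hat T_1\le\sqrt n+\frac{2n\log(T^2+1)}{\log n}.$$

We now compare the bounds in three regimes.

- **$k$ is constant.** Take $T=\lceil2k\log n\rceil$. Without an access limit, $O(\log n)$ transmissions suffice, whereas $\hat T_k=\Theta(n/\log n)$. By Lemma III.3, no instance with this $T$ needs more than $O(n\log\log n/\log n)$. The counting condition $\sum_{j=1}^k\binom sj\ge n$, which [1], [2] state as an equivalence, already holds for $s=O(n^{1/k})$. It is therefore not sufficient, even when the code may be redesigned.
- **$k$ is near $T/\log n$.** For $k\le(1-\epsilon)T/\log n$, reading $k$ rows gains only a constant factor over reading one. For $(1+\epsilon)T/\log n\le k\le T/2$, the bound (1) gives $\hat T_k=O(Tn^{1/(1+\epsilon)})$. Hence, when $\log n\ll T\le n^{o(1)}$, polynomial savings begin at the sharp threshold $k\sim T/\log n$.
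- **$n$ is between the two ranges of Theorem III.1.** Here $k\log n>3T/4$, so (1) and (2) differ by a factor $O(T)$. We do not determine the order of $\hat T_k$ in this range.

## IV. Lower Bounds for Linear $k$-Limited-Access Schemes

The planted instance contains only $O(nT)$ random bits, far too few for a union bound over all $2^{sn}$ coding matrices. We instead take a union bound over the $2^{n\Lambda(s,k)}$ decoding matrices and treat all coding matrices at once. Call $\mathbf D$ *feasible* if $\mathbf D\mathbf A_k$ fits the instance for some $\mathbf A_k$.

Only lengths $s\le n$ matter. Raising $k$ above $s$ changes neither the decoding matrices nor $\Lambda(s,k)$. Thus at most $n^2$ pairs $(s,k)$ need to be considered.

**Proposition IV.1.** *With high probability, for every $k$, every linear $k$-limited-access scheme of length $s\le n$ for the planted instance satisfies*
$$\Lambda(s,k)>T-6-\frac{22sT^2}{n}.\tag{4}$$

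**Proposition IV.2.** *Fix $0<\epsilon\le1/4$ and let $\eta=\epsilon/6$. With high probability, for every $k$, every linear $k$-limited-access scheme of length $s\le\eta^3n/(11\log n)$ for the planted instance satisfies*
$$\Lambda(s,k)>(1-\epsilon)T-6.\tag{5}$$

We first deduce (2) and (3). If $T<24$, then $k2^{T/k}$ is bounded, and both hold with small enough constants. Let $T\ge24$ and $s=\hat T_k$. Whenever $\Lambda(s,k)>3T/4-6$, we have $s\ge\Lambda(s,k)>T/2\ge k$, and therefore
$$s\ge\frac ke\,2^{\Lambda(s,k)/k}.\tag{6}$$
If $s\le nk/(44T^2)$, then (4) gives $\Lambda(s,k)>T-6-k/2\ge3T/4-6$. By (6), $s\ge(k/e)2^{T/k-7}$, which proves (2). In the same way, (5) and (6) prove (3).

Applying Proposition IV.2 with $k=s$ also shows that the planted code is nearly optimal. If $T\to\infty$ and $T=o(n/\log n)$, the shortest unrestricted linear code has length $(1-o(1))T$ with high probability.

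We will use the following standard estimate. A vector $\mathbf u$ is *biased* for a nonempty set $\mathcal V\subseteq\mathbb F_2^T$ if fewer than $|\mathcal V|/4$ elements of $\mathcal V$ are orthogonal to $\mathbf u$.

**Lemma IV.3.** *At most $2^{T+2}/|\mathcal V|$ vectors are biased for $\mathcal V$.*

*Proof.* Let $f(\mathbf u)=\sum_{\mathbf v\in\mathcal V}(-1)^{\langle\mathbf u,\mathbf v\rangle}$. A biased $\mathbf u$ has $|f(\mathbf u)|>|\mathcal V|/2$. Parseval's identity gives $\sum_{\mathbf u}f(\mathbf u)^2=2^T|\mathcal V|$. ∎

### Case I: many clients (proof of Proposition IV.1)

We may assume $T>6$, since otherwise (4) is trivial. We fix $\mathbf D$ and reveal the labels in order. We show that feasibility forces all but $22sT$ labels into sets of probability $O(2^{-T})$.

**Step 1: a necessary condition.** For $\mathbf v\in\mathbb F_2^T$, define
$$\mathbb W_i(\mathbf v)=\operatorname{span}\{\mathbf d_j:\ j<i,\ \langle\mathbf u_j,\mathbf v\rangle=0\}\subseteq\mathbb F_2^s\qquad(i\in[n+1]),$$
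and let
$$\mathcal V_i=\{\mathbf v:\mathbf d_i\notin\mathbb W_i(\mathbf v)\}\qquad(i\in[n]).$$
The set $\mathcal V_i$ depends only on $\mathbf D$ and the first $i-1$ labels.

If $\mathbf D$ is feasible, then $\mathbf v_i\in\mathcal V_i$ for every $i$. To see this, let $\mathbf a$ be column $i$ of a corresponding $\mathbf A_k$. For $j<i$ with $\langle\mathbf u_j,\mathbf v_i\rangle=0$, we have $\langle\mathbf d_j,\mathbf a\rangle=G_{ji}=0$. Hence $\mathbf a$ is orthogonal to $\mathbb W_i(\mathbf v_i)$, whereas $\langle\mathbf d_i,\mathbf a\rangle=G_{ii}=1$.

**Step 2: a potential function.** Call $i$ *productive* if $|\mathcal V_i|\ge2$ and $\mathbf u_i$ is not biased for $\mathcal V_i$. We claim that, for every choice of labels, at most $22sT$ indices are productive.

Fix the labels and put $\delta_i=|\mathcal V_i|/2^T$. A productive index has $2^{-t-1}<\delta_i\le2^{-t}$ for some $t\in\{0,\dots,T-1\}$, which we call its *scale*. Fix $t$ and let $R=2^t$. Draw auxiliary vectors $\mathbf w_1,\dots,\mathbf w_R$ independently and uniformly from $\mathbb F_2^T$, and define
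$$\Phi_i=\mathbb E\Big[\dim\bigcap_{a=1}^{R}\mathbb W_i(\mathbf w_a)\Big].$$
The subspaces grow with $i$, so $0=\Phi_1\le\dots\le\Phi_{n+1}\le s$.

Let $i$ be productive with scale $t$. Consider the event that exactly one $\mathbf w_a$ lies in $\mathcal V_i$, and that this vector is orthogonal to $\mathbf u_i$. Its probability is at least
$$R\cdot\frac{\delta_i}4\cdot(1-\delta_i)^{R-1}\ \ge\ \frac1{8e}\ >\ \frac1{22},$$
because $1/2<R\delta_i\le1$. On this event, $\mathbf d_i$ belongs to all but one of the subspaces $\mathbb W_i(\mathbf w_a)$, and to all of the subspaces $\mathbb W_{i+1}(\mathbf w_a)$. The intersection therefore gains a dimension, and $\Phi_{i+1}-\Phi_i>1/22$.

Each of the $T$ scales thus contains at most $22s$ productive indices, which proves the claim.

**Step 3: the union bound.** Let $\mathcal E_i$ be the event that $\mathbf v_i\in\mathcal V_i$ and $\mathbf u_i$ is biased for $\mathcal V_i$. Given the earlier labels, Lemma IV.3 leaves at most $2^{T+2}$ labels for which $\mathcal E_i$ occurs. Its conditional probability is therefore at most $2^{4-T}$.

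Suppose that $\mathbf D$ is feasible and $\mathcal E_i$ fails. By Step 1, $\mathbf v_i\in\mathcal V_i$, so $\mathbf u_i$ is not biased for $\mathcal V_i$. In particular, $\mathcal V_i$ contains a vector orthogonal to $\mathbf u_i$, and this vector differs from $\mathbf v_i$. Hence $i$ is productive.

By Step 2, feasibility implies that at least $n-22sT$ of the events $\mathcal E_i$ occur. Summing over the possible sets of such indices gives
$$\Pr[\mathbf D\text{ is feasible}]\le2^n\,2^{(4-T)(n-22sT)}\le2^{5n-nT+22sT^2}.$$
If $(s,k)$ violates (4), the sum of this bound over all $2^{n\Lambda(s,k)}$ matrices $\mathbf D$ is at most $2^{-n}$. The proposition therefore fails with probability at most $n^22^{-n}$. ∎

### Case II: few clients (proof of Proposition IV.2)

If $T\le3\eta^{-2}\log n$, the assumption on $s$ gives $22sT^2/n\le\epsilon T$, and (5) follows from (4). Assume then that $T>3\eta^{-2}\log n$, and set
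$$\tau=\lfloor(1-\eta)T\rfloor,\qquad h=T/\eta,\qquad p=\lceil32\eta^{-1}\log n\rceil.$$
These parameters satisfy $\tau\ge T/2$, $h\ge p$ and $ps\le\eta n$.

We use Edmonds' base packing theorem [4]. It states that a family of vectors indexed by a finite set $\mathcal L$ contains $p$ disjoint bases of its span if and only if
$$|\mathcal L\setminus\mathcal J|\ge p\,\big(\operatorname{rank}\mathcal L-\operatorname{rank}\mathcal J\big)\quad\text{for all }\mathcal J\subseteq\mathcal L.\tag{7}$$
Here the rank of an index set is the rank of the vectors it indexes.

After a preliminary estimate, we show that a scheme violating (5) has a large principal submatrix with sparse columns. We then rule out such a submatrix.

**Step 1: the probability of a pattern of ones.** Let $\mathcal E_0$ be the event that, for every $\mathcal J\subseteq[n]$ with $|\mathcal J|\le\tau$, both families $(\mathbf u_j)_{j\in\mathcal J}$ and $(\mathbf v_j)_{j\in\mathcal J}$ have rank at least $(1-\eta)|\mathcal J|$.

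Each family consists of independent uniform nonzero vectors. If a family of size $w\le\tau$ has smaller rank, then more than $\eta w$ of its members lie in the span of their predecessors. Each such occurrence has conditional probability at most $2^{w-T}\le2^{-\eta T}$. Hence
$$\Pr[\mathcal E_0\text{ fails}]\le2\sum_{w\ge1}\big(2n\,2^{-\eta^2T}\big)^w=O(n^{-2}).$$

Now fix a set of positions $\mathcal P\subseteq[n]^2$, of which $w_i$ lie in row $i$. Then
$$\Pr[\mathcal E_0\text{ holds and }\mathbf M=1\text{ on }\mathcal P]\le\prod_{i:\,w_i>0}2^{\,1-(1-\eta)\min\{w_i,\tau\}}.\tag{8}$$
Indeed, condition on vectors $\mathbf v_1,\dots,\mathbf v_n$ that satisfy their part of $\mathcal E_0$. The $\mathbf u_i$ are then independent, and each is uniform on a set of size $2^{T-1}$. Row $i$ imposes on $\mathbf u_i$ a linear system of rank at least $(1-\eta)\min\{w_i,\tau\}$, which gives (8). By symmetry, (8) also holds with columns in place of rows.

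**Step 2: marking heavy columns.** Fix $\mathbf D$, and measure the rank of a set of row indices by the corresponding rows of $\mathbf D$. To *prune* a set $\mathcal L$ means to replace it by the lexicographically first $\mathcal L'\subseteq\mathcal L$ that maximizes $|\mathcal L'|-p\operatorname{rank}\mathcal L'$.

Maximality has two consequences. First, $\mathcal L'$ satisfies (7), so it contains $p$ disjoint bases; we select these by a fixed rule. Second, pruning removes at most $p(\operatorname{rank}\mathcal L-\operatorname{rank}\mathcal L')$ indices.

Given any $\mathbf A_k$, let $\mathbf G=\mathbf D\mathbf A_k$. Prune $[n]$ and call the remaining rows *active*. While some unused column of $\mathbf G$ has at least $h$ ones in active rows, perform the following round.

1. Take the first such column, declare it used, and mark its ones in the active rows.
2. Deactivate every row that now has $\tau$ marks.
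3. Prune the set of active rows.

No row receives more than $\tau$ marks. The rank of the active set is at most $s$ and never increases, so all prunings together remove at most $ps$ rows.

**Step 3: few entries are marked.** Keeping $\mathbf D$ fixed, we count the sets of $N$ marks that can arise as $\mathbf A_k$ varies.

At the start of a round, the active rows and their $p$ bases are determined by the earlier rounds. The entries of a column of $\mathbf G$ on any one of these bases determine its entries on all active rows. If the round marks $w$ entries, then every basis contains at least one of them, and some basis contains at most $w/p$. The list of marked rows in that basis identifies the basis, and hence all $w$ marks.

We record the round by writing the column index, this list and a separator. Since $w\ge h\ge p$, this takes at most $w/p+2\le3w/p$ symbols from an alphabet of size $n+1$. Padding the full record with separators shows that there are at most
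$$(n+1)^{3N/p}\le2^{\eta N}$$
possible sets of $N$ marks. This collection does not depend on the instance.

If $\mathbf G$ fits the instance, then $\mathbf M=1$ on all marks. By (8), for each set in the collection, this happens together with $\mathcal E_0$ with probability at most $2^{n-(1-\eta)N}$.

Let $N_0=(1-3\eta)n\tau$. The probability that $\mathcal E_0$ holds and some fitting $\mathbf D\mathbf A_k$ receives at least $N_0$ marks is at most
$$\sum_{N\ge N_0}2^{n-(1-2\eta)N}\le2^{n+2-(1-2\eta)N_0}\le2^{2n+2-(1-\epsilon)nT}.$$
The last step uses $(1-2\eta)N_0\ge(1-6\eta)nT-n$. If $(s,k)$ violates (5), the sum of this bound over all $\mathbf D$ is at most $2^{2-4n}$. So, with high probability, every scheme violating (5) receives fewer than $N_0$ marks.

For such a scheme, fewer than $(1-3\eta)n$ rows reach $\tau$ marks, and at most $ps\le\eta n$ rows are pruned. Also, at most $N_0/h\le\eta n$ columns are used. Let $\mathcal J$ consist of the indices $j$ for which, at the end, row $j$ is active and column $j$ is unused. Then
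$$|\mathcal J|>\eta n\ge p\operatorname{rank}\mathbf G[\mathcal J],\tag{9}$$
and every column of $\mathbf G[\mathcal J]$ has fewer than $h$ ones.

**Step 4: excluding the sparse submatrix.** This step adapts the sparse-basis argument of Golovnev, Regev and Weinstein [5].

Choose $\mathcal K\subseteq\mathcal J$ maximizing $|\mathcal K|-p\operatorname{rank}\mathbf G[\mathcal K]$, and put $\mathbf K=\mathbf G[\mathcal K]$. By (9), $\mathcal K$ is nonempty. For every $\mathcal K'\subseteq\mathcal K$, maximality gives
$$|\mathcal K\setminus\mathcal K'|\ge p\big(\operatorname{rank}\mathbf K-\operatorname{rank}\mathbf G[\mathcal K']\big).$$
The rows of $\mathbf K$ indexed by $\mathcal K'$ have rank at least $\operatorname{rank}\mathbf G[\mathcal K']$, and so do the columns. By (7), $\mathbf K$ has $p$ disjoint row bases and $p$ disjoint column bases. Each column of $\mathbf K$ is nonzero, so it has a one in each row basis. Its weight therefore lies between $p$ and $h$.

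Let $N\ge p$ now denote the number of ones of $\mathbf K$. Some row basis and some column basis each contain at most $N/p$ ones. A matrix is determined by a row basis and a column basis together with their indices [5, Lemma 2]. Since basis vectors are nonzero, the positions of these ones in $[n]^2$ determine $\mathbf K$ padded with zeros, and its diagonal determines $\mathcal K$. Thus there are at most
$$n^{4N/p}\le2^{\eta N/8}$$
possible pairs $(\mathcal K,\mathbf K)$ with $N$ ones, over all schemes.

For a column of weight $w\in[p,h]$, we have $\min\{w,\tau\}\ge w\tau/h\ge\eta w/2$ and $\eta w\ge32$. Its factor in the column version of (8) is therefore at most $2^{-\eta w/4}$. Consequently, the probability that $\mathcal E_0$ holds and $\mathbf M$ contains the ones of some such $\mathbf K$ is at most
$$\sum_{N\ge p}2^{\eta N/8}\,2^{-\eta N/4}=O_\epsilon(n^{-4}).$$
Together with Steps 1 and 3, this shows that with high probability no scheme of the stated length violates (5). ∎

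## V. Related Work

When $\mathbf G$ is prescribed, as in [1], [2], the problem is that of building a linear data structure with $k$ probes [10]. For $k=2$ it is also a question about small additive bases, studied by Erdős and Newman [11] and by Alon, Bukh and Sudakov [12]. Counting gives strong lower bounds for random inputs in that setting, because a solution determines its input. A redesigned index code does not determine the instance, so those arguments do not apply here.

The quantity $\hat T_k$ is the optimal length of a linear locally decodable index code, a notion introduced by Haviv and Langberg [6]. They proved lower bounds for Erdős–Rényi side information, treating heavy and light vectors separately. Golovnev, Regev and Weinstein [5] later showed that, at constant edge density, these instances need $\Theta(n/\log n)$ linear transmissions even without an access limit. Limited access thus costs only a constant factor on them. Theorem III.1 gives the same order of lower bound on instances whose unrestricted linear length can be logarithmic.

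Natarajan, Krishnan, Lalitha and Dau [7] study the tradeoff between rate and locality when clients may read parts of packets. They determine it for locality one and for particular families of instances. For $k=1$, the length $\hat T_1$ is a clique cover number, and exponential gaps are known: the undirected analogue of the complete instance goes back to Peeters [8] and was analyzed by Chlamtáč and Haviv [9]. We know of no published nearly linear separation for $k\ge2$, nor of a published lower bound matching $k2^{T/k}$ for redesigned codes with general $k$.

Several ingredients of our proofs come from earlier work. Besides the use of [5] in Step 4 of Case II, the pruning in Step 2 follows an idea from code sparsification [13]: after few coordinates are deleted, a linear code has few light codewords. Theorem III.2 combines the acyclic-subgraph bound of [3] with a simple form of cell sampling (see [14]). Lemma III.3 combines Ramsey's theorem with the rank bound for fooling sets [15]. The intersection potential of Case I and the marking procedure of Case II are, to our knowledge, new.

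## VI. Conclusion

In the scalar binary linear model, redesigning the code does not remove the worst-case cost of limited access. On planted instances, it gains only a constant factor over the bound of [2] when $n\ge T^22^{T/k}$, and a logarithmic factor when $n\le2^{(1-\epsilon)T/k}$. The order of $\hat T_k$ between these ranges remains open, as does the factor $\log T$ between (3) and Lemma III.3. Our nonlinear bound needs exponentially many clients and whole-packet access. We do not know whether nonlinear schemes can beat $n/\log n$ on planted instances with few clients.

## Appendix

### A. Proof of the upper bound (1)

The second term is the construction of [2]. Split the $T$ coordinates into $k$ blocks of size at most $\lceil T/k\rceil$. Transmit $\sum_j\langle\mathbf u,\mathbf v_j\rangle\mathbf b_j$ for every $\mathbf u$ supported on a single block. Client $c_i$ adds the packets that correspond to the $k$ blocks of $\mathbf u_i$. Hence $\hat T_k\le2k2^{T/k}$.

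It remains to show that $\hat T_1=O(n/\log n)$. Clients with the same vector $\mathbf u_i$ are compatible, so $\hat T_1\le2^T$. We may therefore assume $T>\frac12\log n$.

Define real matrices by $S_{ij}=(-1)^{M_{ij}}$ and $S'_{ij}=S_{ij}S_{ji}$. Each has entries $(-1)^{\beta(\mathbf x_i,\mathbf x_j)}$, where $\mathbf x_i=(\mathbf u_i,\mathbf v_i)$ and $\beta$ is a bilinear form on $\mathbb F_2^{2T}$ of rank $r\ge T$.

Up to permuting rows and columns, the full sign matrix of $\beta$ is the tensor product of a Hadamard matrix of order $2^r$ and an all-one matrix. Its operator norm is $4^T2^{-r/2}$. Its restriction $\mathbf Q$ to $\mathcal Z_T\times\mathcal Z_T$ thus has operator norm at most $4|\mathcal Z_T|2^{-T/2}$ and Frobenius norm $|\mathcal Z_T|$. It follows that
$$\operatorname{tr}\big((\mathbf Q\mathbf Q^{\top})^2\big)\le16\cdot2^{-T}|\mathcal Z_T|^4 .$$

In the expansion of $\operatorname{tr}((\mathbf S\mathbf S^\top)^2)$, each term with four distinct indices therefore has expectation at most $16\cdot2^{-T}$. There are at most $6n^3$ other terms. So
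$$\mathbb E\|\mathbf S\|^4\le6n^3+16n^42^{-T}\le22n^{3.5},$$
and the same holds for $\mathbf S'$. By Markov's inequality, both operator norms are at most $n^{0.9}$ with high probability.

Assume this. For any $\mathcal X\subseteq[n]$, the number of pairs $(i,j)\in\mathcal X^2$ with $M_{ij}=M_{ji}=1$ is
$$\frac14\sum_{i,j\in\mathcal X}\big(1-S_{ij}-S_{ji}+S'_{ij}\big)\ge\frac14\big(|\mathcal X|^2-3n^{0.9}|\mathcal X|\big).$$
If $|\mathcal X|\ge n^{0.95}$ and $n$ is large, some client in $\mathcal X$ is thus compatible with at least $|\mathcal X|/5$ others in $\mathcal X$. Select it, restrict to those others, and repeat. Starting from any $n^{0.99}$ clients, this produces a pairwise compatible group of size at least $0.04\log_5n$.

Remove such groups until fewer than $n^{0.99}$ clients remain, and serve the rest uncoded. This uses $O(n/\log n)$ transmissions. ∎

### B. Proof of Theorem III.2

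Identify clients with their labels. We claim that every $\mathcal X\subseteq\mathcal Z_T$ with $|\mathcal X|>8\cdot2^T$ contains a client $(\mathbf u,\mathbf v)$ such that
$$\big|\{(\mathbf u',\mathbf v')\in\mathcal X:\langle\mathbf u,\mathbf v'\rangle=0\}\big|\ge|\mathcal X|/8.\tag{10}$$

Suppose not, and let $\mathcal U$ be the set of first components that occur in $\mathcal X$. For independent uniform $\mathbf u\in\mathcal U$ and $(\mathbf u',\mathbf v')\in\mathcal X$, the probability that $\langle\mathbf u,\mathbf v'\rangle=0$ is less than $1/8$. By Markov's inequality, $\mathbf v'$ is biased for $\mathcal U$ for more than half of the clients in $\mathcal X$. By Lemma IV.3, there are at most $|\mathcal U|\cdot2^{T+2}/|\mathcal U|=2^{T+2}$ such clients. Hence $|\mathcal X|<8\cdot2^T$, a contradiction.

Now suppose that more than $8^k2^T$ clients read the same set of at most $k$ packets. Among them, select a client satisfying (10) and restrict to the set in (10), which does not contain that client. After $k$ such steps the remaining set is nonempty, and we select one more client from it. This gives $k+1$ clients, none of which holds the request of a later one.

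Fix all other messages. The packets read by these clients then determine their $k+1$ messages, one after another. This is impossible, since the packets contain at most $kF$ bits.

There are $2^{\Lambda(s,k)}$ possible sets of packets, so
$$2^{\Lambda(s,k)}\ge\frac{|\mathcal Z_T|}{8^k2^T}\ge2^{T-2-3k}.$$
The same decoding argument, applied to all $s$ packets and the $T$ clients whose labels are $(\mathbf e_a,\mathbf e_a)$ for a unit vector $\mathbf e_a$, gives $s\ge T\ge k$. Thus (6) applies and yields $s\ge(k/e)2^{T/k-5}$. ∎

### C. Proof of Lemma III.3

Let $\mathbf G$ be a fitting matrix of rank at most $T$. The entrywise product of $\mathbf G$ and $\mathbf G^\top$ has rank at most $T^2$. On a set of pairwise incompatible clients this product is an identity matrix, so such a set has at most $T^2$ members.

By the Erdős–Szekeres bound for Ramsey numbers, any $(T^2+1)^w\ge\binom{T^2+w}{w}$ clients include $w+1$ pairwise compatible ones. Hence any set of at least $\sqrt n$ clients contains a pairwise compatible group of size greater than $\log n/(2\log(T^2+1))$. Remove such groups until fewer than $\sqrt n$ clients remain, and serve the rest uncoded. ∎
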